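# ON THE BEST APPROXIMATION OF JACOBI LAWS BY FINITE SUMS OF GAMMA RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jacobi laws, the first passage times of Bessel processes started at zero, and the Pólya-Gamma laws are infinite sums of independent gamma random variables with a common shape α, and with rates whose square roots are asymptotically equally spaced. For every fixed law of this kind, we show that the smallest error attainable by an affine combination of n independent gamma random variables is exp(−c(α)n + o(n)), in both the Kolmogorov and the total variation distance. The constant c(α) is an explicit ratio of elliptic integrals. For the exit time of Brownian motion from a symmetric interval it is 3.2465…, and for the square of a theta random variable it is π√2. Matching 2n moments gives a strictly smaller exponent for every α.

**Keywords and phrases.** Random variate generation. Jacobi theta function. First passage time. Gamma convolution. Lower bounds. Rational approximation.

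**Mathematics Subject Classifications:** Primary 65C10. Secondary 60E07, 41A20, 31A15.

## Gamma series and finite gamma sums

Devroye (2009) studied the simulation of the random variables $J$ and $J^*$ with Laplace transforms $\sqrt{2s}/\sinh\sqrt{2s}$ and $1/\cosh\sqrt{2s}$. He observed that the $\alpha$-th powers of these transforms belong to infinite series of gamma random variables, and that the series do not give exact algorithms that halt. In this note we determine, on the exponential scale, how close one can get with $n$ terms when all shapes and scales may be chosen freely.

Write $G_a$ for a gamma random variable of shape $a$. All summands below are independent. We fix $\alpha>0$ and consider

$$X=\sum_{l=1}^\infty \frac{G_\alpha(l)}{\lambda_l},\qquad 0<\lambda_1<\lambda_2<\cdots,\qquad \lim_{l\to\infty}\left(\sqrt{\lambda_{l+1}}-\sqrt{\lambda_l}\right)\in(0,\infty). \tag{1}$$

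This covers the two families just mentioned and the Pólya-Gamma laws of Polson, Scott and Windle (2013). With $\alpha=1$ we have $J$, $J^*$, and the first passage times of Bessel processes of any positive dimension started at zero (Kent, 1980). With $\alpha=2$ we have the square of a theta random variable, that is, up to scale, the squared maximum of a Brownian excursion (Biane, Pitman and Yor, 2001). With $\alpha=1/2$ we have the limit laws of the Cramér-von Mises and Anderson-Darling statistics.

Let $\mathcal G_n$ be the class of all random variables

$$Y=b_0+\sum_{j=1}^n b_jG_{a_j}(j),\qquad a_j>0,\quad b_j\in\mathbb R .$$

We call $Y$ *positive* if $b_0=0$ and $b_1,\dots,b_n>0$. The Kolmogorov and total variation distances between laws are denoted by $d_K$ and $d_{TV}$, so that $d_K\le d_{TV}$.

Define $k\in(0,1)$ by dividing an arc of the lemniscate in the ratio $\alpha:2$,

$$\int_0^{\sqrt k}\frac{dx}{\sqrt{1-x^4}}=\frac{\alpha}{\alpha+2}\int_0^1\frac{dx}{\sqrt{1-x^4}}, \tag{2}$$

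and put

$$c(\alpha)=2\pi\,\frac{\mathbf K(k)}{\mathbf K(k')},\qquad k'=\sqrt{1-k^2},\qquad \mathbf K(k)=\int_0^1\frac{dx}{\sqrt{(1-x^2)(1-k^2x^2)}} .$$

THEOREM 1. *Fix $X$ as in (1). Then, as $n\to\infty$,*

$$\inf_{Y\in\mathcal G_n}d_K(X,Y)\ge e^{-c(\alpha)n-o(n)} .$$

*Conversely, there are positive $Y_n\in\mathcal G_n$ such that*

$$d_{TV}(X,Y_n)\le e^{-c(\alpha)n+o(n)} .$$

Thus $(1+o(1))\log(1/\varepsilon)/c(\alpha)$ gamma summands are necessary and sufficient for an error $\varepsilon\to0$. The exponent does not depend on the rates. In particular, it is the same for Bessel processes of all dimensions.

The obvious competitor of $Y_n$ is the unique positive $M_n\in\mathcal G_n$ whose first $2n$ moments agree with those of $X$. It loses by an exponential factor.

THEOREM 2. *Fix $X$ as in (1). Both $d_K(X,M_n)$ and $d_{TV}(X,M_n)$ are $e^{-c_0(\alpha)n+o(n)}$, where*

$$c_0(\alpha)=2\operatorname{arccosh}\left((1+\alpha/2)^2\right)<c(\alpha).$$

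Here are some rounded values.

| $\alpha$ | example | $c(\alpha)$ | $c_0(\alpha)$ |
|---|---|---|---|
| 1/2 | Cramér-von Mises | 2.429 | 2.033 |
| 1 | $J$, $J^*$ | 3.247 | 2.901 |
| 2 | squared theta | $\pi\sqrt2\approx4.443$ | 4.127 |

EARLIER WORK. Truncating (1) after $n$ terms discards a remainder whose mean is of order $1/n$. Glasserman and Kim (2011) replace such remainders by one gamma random variable. Furman, Hackmann and Kuznetsov (2020) construct finite gamma sums from Padé approximants to the logarithmic derivative of a Laplace transform. The closest work is that of Clark (2026). For Bessel exit times, he obtains $M_n$ by Gaussian quadrature, proves its uniqueness, and estimates its error for the transform and for the distribution. The construction of $M_n$ is therefore not new, and the role of Theorem 2 is to show that $M_n$ is not optimal. We know of no earlier determination of the best exponent over $\mathcal G_n$.

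Our tools come from rational approximation. Multipoint Padé approximation of Markov functions, and the use of positivity for lower bounds, go back to Gonchar and López (1978) and Gonchar (1978). Gonchar and Rakhmanov (1989) obtained exact exponents from equilibrium problems with an external field. Rakhmanov (1996) showed that a discrete spectrum imposes an upper constraint on the equilibrium measure; see Beckermann and Gryson (2010) for rational functions. Our problem has both a field and a constraint. We solve it in closed form by a conformal map onto a triangle, and then transfer the solution to distances between laws. No theorem from these papers is needed in the proofs.

NOTATION. The problem is scale invariant, so we assume from now on that the limit in (1) is $\pi$. Put

$$\zeta=e^{i\pi/4},\qquad \sigma=\alpha/\sqrt2,\qquad c=c(\alpha),\qquad c_0=c_0(\alpha).$$

For imaginary $s$, let $\varphi(s)=\mathbb E\{e^{-sX}\}$ and $\psi(s)=\mathbb E\{e^{-sY}\}$. Then

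$$m(s)\stackrel{\rm def}{=}-\frac{\varphi'(s)}{\varphi(s)}=\sum_{l=1}^\infty\frac{\alpha}{s+\lambda_l},\qquad r(s)\stackrel{\rm def}{=}-\frac{\psi'(s)}{\psi(s)}=b_0+\sum_{j=1}^n\frac{a_jb_j}{1+b_js}.$$

For each $\varepsilon>0$, all but finitely many $\lambda_l$ lie between $(1\pm\varepsilon)\pi^2l^2$. Comparison with Euler's product for $\sinh\sqrt s/\sqrt s$ gives $\log|\varphi(it)|\sim-\sigma\sqrt t$ as $t\to\infty$. Hence

$$|\varphi(in^2\tau^2)|=e^{-n\sigma\tau+o(n)}\quad\text{uniformly for bounded }\tau\ge0. \tag{3}$$

We must therefore approximate $m$ by rational functions on the imaginary axis, with the weight (3). We work in the variable $z$ given by $s=n^2z^2$.

## Two potentials

For probability measures $\mu,\nu$ on $[0,\infty)$, consider

$$u(z)=\int\log|z^4+\tau^4|\,d\nu(\tau)-2\int\log|z^2+y^2|\,d\mu(y). \tag{4}$$

The measure $\nu$ will describe interpolation points, and $\mu$ will describe poles.

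LEMMA 1. *There are $\mu,\nu$ and numbers $y_*,R>0$ with the following properties.*

*(a) The measure $\mu$ has a density that is at most $1/\pi$, equals $1/\pi$ on $[0,y_*]$, and is $O(y^{-2})$ at infinity.*

*(b) The function $u$ is nonpositive, is continuous off the origin, and tends to zero at infinity. We have $u(iy)<0$ for $0<y<y_*$, and $u(iy)=0$ for $y\ge y_*$.*

*(c) For all $\tau\ge0$, $u(\tau\zeta)\le\sigma\tau-c$.*

*(d) The measure $\nu$ is carried by $[0,R]$ and has a bounded density. Equality holds in (c) on $[0,R]$.*

PROOF. We first construct $u$ and then identify the measures. For $w$ in the upper half plane, define, with principal branches,

$$z=A\,\frac{w^{1/4}}{(1-w)^{1/2}},\qquad F=\alpha-B\int_0^w t^{-3/4}(1-k^2t)^{-1/2}\,dt. \tag{5}$$

The constant $B>0$ is chosen so that $F=-2$ at $w=1/k^2$. The substitution $k^2t=x^4$ and (2) then show that $F=0$ at $w=1$. The constant $A>0$ is fixed below.

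Since $A^2/z^2=w^{-1/2}-w^{1/2}$, the first map is conformal onto the domain $D$ obtained by removing the slit $(0,R\zeta]$ from the open first quadrant, where $R=A/\sqrt2$. The second is the Schwarz-Christoffel map onto the right isosceles triangle with vertices

$$\alpha,\qquad -2,\qquad -2-i(\alpha+2).$$

In this triangle $\operatorname{Re}(\zeta F)\le\sigma$, with equality on the hypotenuse. Let $iy_*$ be the value of $z$ at $w=1/k^2$. The boundaries correspond as follows.

| $w$ | $z$ | $F$ |
|---|---|---|
| $(0,1)$ | positive real axis | $0<F<\alpha$ |
| $(1,1/k^2)$ | $iy$, $y>y_*$ | $-2<F<0$ |
| $(1/k^2,\infty)$ | $iy$, $0<y<y_*$ | $\operatorname{Re}F=-2$, $\operatorname{Im}F<0$ |
| $(-1,0)$ | lower side of the slit | hypotenuse, part adjacent to $\alpha$ |
| $(-\infty,-1)$ | upper side of the slit | rest of the hypotenuse |

Regard $F$ as a function of $z\in D$. It is bounded. It is $O(|z|^{-2})$ at infinity, because $1-w=O(|z|^{-2})$. Let $u$ be the real part of the primitive of $F$ that vanishes at infinity. With $z=x+iy$, we have $F=u_x-iu_y$.

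The derivative of $u(\tau\zeta)$ with respect to $\tau$ is $\operatorname{Re}(\zeta F)$. It equals $\sigma$ on both sides of the slit, and is at most $\sigma$ beyond the tip. So the values of $u$ on the two sides agree, and

$$u(\tau\zeta)\le u(0)+\sigma\tau,\quad\text{with equality for }\tau\le R.$$

On the imaginary axis, $u_y=-\operatorname{Im}F$ is positive below $iy_*$ and zero above it. This gives the statements about $u(iy)$ in (b).

Extend $u$ to the plane as an even function of $x$ and of $y$. The extension is Lipschitz. It is harmonic across the real axis away from zero, since $F$ is real there. Its distributional Laplacian is thus the jump of its normal derivative across the imaginary axis and across the four slits. At $\pm iy$ the jump is $2\operatorname{Re}F(iy)$. Let $F_+$ and $F_-$ be the values of $F$ on the upper and lower sides of the slit. By the table, $F_+-F_-$ is a nonnegative multiple of $-\zeta$. The jump there is therefore $\operatorname{Re}(i\zeta(F_+-F_-))=|F_+-F_-|$. Define

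$$d\mu(y)=-\frac{\operatorname{Re}F(iy)}{2\pi}\,dy,\qquad d\nu(\tau)=\frac{|F_+(\tau\zeta)-F_-(\tau\zeta)|}{2\pi}\,d\tau\quad(0\le\tau\le R). \tag{6}$$

These densities have the properties in (a) and (d), and the two sides of (4) have the same Laplacian.

As $\nabla u=O(|z|^{-2})$, the Laplacian has total mass zero, so $\mu$ and $\nu$ have equal masses. We choose $A$ to make both masses one. The right side of (4) can then be written as

$$\int\log|1+\tau^4/z^4|\,d\nu(\tau)-2\int\log|1+y^2/z^2|\,d\mu(y),$$

which is $O(1/|z|)$ by (a). Liouville's theorem proves (4). In particular, $u$ is subharmonic in the right half plane, and the maximum principle gives $u\le0$.

It remains to compute $u(0)$. Integration by parts and (5) yield

$$-u(0)=\int_0^\infty F(x)\,dx=AB\int_0^1\frac{dw}{\sqrt{w(1-w)(1-k^2w)}}=2AB\,\mathbf K(k),$$

$$2\pi=-\int_0^\infty\operatorname{Re}F(iy)\,dy=AB\int_1^{1/k^2}\frac{dw}{\sqrt{w(w-1)(1-k^2w)}}=2AB\,\mathbf K(k').$$

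Hence $u(0)=-c$. □

Moment matching places all interpolation points at the origin. It has its own potential.

LEMMA 2. *Let $\nu_0$ be the unit mass at zero. There is a probability measure $\mu_0$ such that $\mu_0$ and the potential $u_0$ given by (4) satisfy (a), (b) and (c), with $2$ in place of $y_*$ and $c_0$ in place of $c$. Equality holds in (c) at some $\tau_*>0$. Moreover, $c_0<c$.*

PROOF. For $\operatorname{Re}z>0$, put $S=\sqrt{z^2+4}$ and

$$u_0(z)=\operatorname{Re}\left(2S-2z+4\log\frac{z}{2+S}\right),\qquad F_0(z)=\frac{2S}{z}-2 .$$

Here $F_0$ is the derivative of the expression in parentheses. Extend $u_0$ evenly in $x$. It vanishes at infinity and at $iy$ for $y\ge2$, and $u_0(iy)$ increases strictly on $(0,2)$. Also, $u_0-4\log|z|$ is Lipschitz near zero, and $F_0=O(|z|^{-2})$ at infinity. The argument of Lemma 1 gives (4), (a) and (b), with

$$d\mu_0(y)=-\frac{\operatorname{Re}F_0(iy)}{2\pi}\,dy=\frac1\pi\left(1-\sqrt{(1-4/y^2)_+}\right)dy .$$

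Let $H(\tau)=u_0(\tau\zeta)-\sigma\tau$ and $\beta=1+\alpha/2$. With $S=\sqrt{4+i\tau^2}$,

$$\tau H'(\tau)=2\operatorname{Re}S-\sqrt2\,\beta\tau,\qquad H(\tau)=\tau H'(\tau)+\log\frac{\operatorname{Re}S-2}{\operatorname{Re}S+2}.$$

The second formula uses $z^2=(S-2)(S+2)$ and $|S|^2+4=2(\operatorname{Re}S)^2$. Since $\operatorname{Re}S/\tau$ decreases from $\infty$ to $1/\sqrt2$, the function $H$ has a unique maximum, at a point $\tau_*>0$. There $\operatorname{Im}S=\operatorname{Re}S/\beta^2$, so that $2/\operatorname{Re}S=\sqrt{1-\beta^{-4}}$. It follows that $H(\tau_*)=-2\operatorname{arccosh}(\beta^2)=-c_0$.

Suppose that $c_0\ge c$, and let $v=u_0-u$, with $u$ and $y_*$ as in Lemma 1. Then $v\le0$ on the four slits by (c) and (d), and on the half lines $\{iy:|y|\ge y_*\}$ by (b). Off these sets $v$ is subharmonic, because $\mu\ge\mu_0$ on $[0,y_*]$. It vanishes at infinity. Therefore $v\le0$ everywhere.

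This forces $y_*\le2$, for otherwise $v(iy)=-u(iy)>0$ on $(2,y_*)$. So for $y>2$ we have $v(iy)=0$, and hence $v_x(0+,y)\le0$. This says that $\mu_0\ge\mu$ on $(2,\infty)$. The same inequality holds on $[0,2]$ by (a). The masses are equal, so $\mu_0=\mu$. Thus $F_0$ and $F$ take the same real values on $\{iy:y>2\}$, and by reflection they agree in $D$. This is impossible, as $F$ is bounded and $F_0$ is not. □

## Two polynomials

We treat two cases together. In the *optimal case*, $\mu,\nu,u,y_*$ are those of Lemma 1. In the *moment case*, they are those of Lemma 2.

For $1\le j\le n$, let $\tau_j$ and $\eta_j$ be the quantiles of order $(j-1/2)/n$ of $\nu$ and $\mu$. Put $l_j=\lceil n\eta_j/\pi\rceil$. By (a), the $l_j$ increase strictly, and they include all positive integers up to $ny_*/\pi$. Define

$$\omega(s)=\prod_{j=1}^n\left(s^2+n^4\tau_j^4\right),\qquad Q(s)=\prod_{j=1}^n\left(s+\lambda_{l_j}\right).$$

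In the moment case, $\omega(s)=s^{2n}$. For a nonzero real polynomial $q$ of degree less than $n$, set

$$\|q\|^2=\sum_{l=1}^\infty\frac{q(-\lambda_l)^2}{\omega(\lambda_l)}\in(0,\infty).$$

LEMMA 3. *In both cases, with error terms that are uniform in $\tau,l,q$ and $s$,*

$$\left|\frac{\omega(s)}{Q(s)^2}\right|\le e^{nu(\tau\zeta)+o(n)},\qquad s=\pm in^2\tau^2,\ \tau\ge0, \tag{7}$$

$$\frac{Q(-\lambda_l)^2}{\omega(\lambda_l)}\le e^{o(n)},\qquad l\ge1, \tag{8}$$

$$\left|\frac{q(s)}{Q(s)}\right|^2\le e^{o(n)}\|q\|^2,\qquad s\in i\mathbb R,\ \deg q<n. \tag{9}$$

*In the moment case, (7) is an equality at $\tau=\tau_*$. In the optimal case, the zeros of $\omega$ are simple and bounded away from zero, and uniformly in $j$,*

$$\left|\frac{Q(s)^2}{\omega'(s)}\right|\le e^{n(c-\sigma\tau_j)+o(n)},\qquad s=\pm in^2\tau_j^2. \tag{10}$$

PROOF. Let $y_j=\sqrt{\lambda_{l_j}}/n$. By (1), the points $0,y_1,\dots,y_n$ are at least $\delta/n$ apart, for a constant $\delta>0$. Since $\sqrt{\lambda_l}\sim\pi l$, the empirical measure of the $y_j$ tends weakly to $\mu$. Since $y_j=O(1+\eta_j)$, property (a) shows that this empirical measure gives mass $O(1/y)$ to $(y,\infty)$, uniformly in $n$, and that $y_n=O(n)$. We claim that

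$$\sup_{\xi\in\mathbb C}\left|\frac1n\sum_{j=1}^n\log\max\left(|\xi-y_j|,\frac1n\right)-\int\log|\xi-y|\,d\mu(y)\right|\to0. \tag{11}$$

Fix $\varepsilon\in(0,1)$. A disc of radius $t\ge1/n$ contains $O(nt)$ of the points, and every disc of radius $t$ has $\mu$-measure $O(t)$. For $n>1/\varepsilon$, replacing both kernels in (11) by $\log\max(|\xi-y|,\varepsilon)$ therefore costs $O(\varepsilon)$. The functions

$$y\mapsto\log\max(|\xi-y|,\varepsilon)-\log(1+|\xi|),\qquad \xi\in\mathbb C,$$

are $(1/\varepsilon)$-Lipschitz, and are bounded in absolute value by $\log(1+y)+\log(2/\varepsilon)$. Weak convergence and the tail bound show that their integrals converge uniformly in $\xi$. This proves (11).

In the optimal case, $\nu$ has a bounded density. The points $0,\tau_1,\dots,\tau_n$ are then also $\delta/n$ apart, after decreasing $\delta$, and (11) holds for them and $\nu$.

Now write

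$$W(z)=\frac{\omega(n^2z^2)}{Q(n^2z^2)^2}=\prod_{j=1}^n\frac{z^4+\tau_j^4}{(z^2+y_j^2)^2}$$

as a quotient of linear factors in $z$. Replace the modulus of each factor by its maximum with $1/n$, except that in the moment case the numerator is left alone. By (11) and (4), the result is $e^{nu(z)+o(n)}$, uniformly in $z$. By the spacing of the points, only $O(1)$ factors are altered at any given $z$.

At $z=\tau\zeta$, all factors in the denominator have modulus at least $\delta/(\sqrt2\,n)$. This gives (7). In the moment case no factor is altered at $\tau_*\zeta$ when $n$ is large, and we have equality.

The left side of (8) vanishes if $l$ is one of the $l_j$. Otherwise $y=\sqrt{\lambda_l}/n\ge y_*-o(1)$, so $u(iy)=o(1)$ by (b). For large $n$, no factor in the numerator of $W(iy)$ is altered. Thus $1/|W(iy)|\le e^{o(n)}$, which is (8).

Differentiating $\omega$ or $Q$ at a simple zero removes the vanishing linear factor, and introduces a factor whose modulus lies between two fixed powers of $n$. Every other factor subject to alteration has modulus at least $\delta/(\sqrt2\,n)$ there. At $z=\tau_j\zeta$ this gives (10), by (d). At $z=iy_j$ it gives

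$$\frac{\omega(\lambda_{l_j})}{Q'(-\lambda_{l_j})^2}\le e^{nu(iy_j)+o(n)}\le e^{o(n)} .$$

Finally, for imaginary $s$, Lagrange's formula and the Cauchy-Schwarz inequality yield

$$\left|\frac{q(s)}{Q(s)}\right|^2=\left|\sum_{j=1}^n\frac{q(-\lambda_{l_j})}{Q'(-\lambda_{l_j})(s+\lambda_{l_j})}\right|^2\le\|q\|^2\sum_{j=1}^n\frac{\omega(\lambda_{l_j})}{Q'(-\lambda_{l_j})^2\,\lambda_{l_j}^2}.$$

This proves (9). □

## A generator with n gamma variates

Let $\rho$ put mass $\alpha/\omega(\lambda_l)$ at each $\lambda_l$. It has infinite support in $(0,\infty)$, and its moments of orders $0,\dots,2n-1$ are finite. It therefore has an $n$-point Gauss rule with positive nodes and weights, exact for polynomials of degree less than $2n$. The construction is as follows.

```
Set-up:    Let τ_j be the (j − 1/2)/n quantile of ν, 1 ≤ j ≤ n
           Let ω(x) = ∏_j (x² + n⁴ τ_j⁴)
           Find the nodes x_j and weights w_j of the n-point Gauss rule for ρ
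           Set a_j ← w_j ω(x_j)

Generator: Return G_{a_1}(1)/x_1 + ... + G_{a_n}(n)/x_n
```

In the optimal case, where $\nu$ is given by (5) and (6), we call the output $Y_n$. In both cases the output has $r(s)=\sum_j a_j/(s+x_j)$.

LEMMA 4. *Let $q(s)=\prod_j(s+x_j)$, and let $s$ be imaginary. For a real polynomial $h$ of degree at most $n$ with $h(s)\ne0$, put*

$$I(h)=\frac{|\omega(s)|}{|h(s)|^2}\int\frac{h(-x)^2}{|s+x|}\,d\rho(x).$$

*Then $I(q)/\sqrt2\le|m(s)-r(s)|\le\sqrt2\,I(h)$.*

PROOF. Since $\omega$ is even,

$$\frac1{s+x}\left(\omega(x)-\omega(s)\frac{q(-x)h(-x)}{q(s)h(s)}\right)$$

is a polynomial in $x$ of degree less than $2n$. Applying the Gauss rule to it, we obtain

$$m(s)-r(s)=\frac{\omega(s)}{q(s)h(s)}\int\frac{q(-x)h(-x)}{s+x}\,d\rho(x). \tag{12}$$

The numbers $1/(s+x)$, $x>0$, lie in one quadrant. Taking $h=q$ thus gives the lower bound. For general $h$, the Cauchy-Schwarz inequality and the lower bound give

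$$|m(s)-r(s)|^2\le I(q)I(h)\le\sqrt2\,|m(s)-r(s)|\,I(h).\qquad\square$$

In the moment case, (12) shows that $m(s)-r(s)=O(s^{2n})$ at zero, so the first $2n$ cumulants agree. No other positive member of $\mathcal G_n$ has this property, because the difference of two such functions $r$ has a numerator of degree less than $2n$. The output in the moment case is therefore $M_n$.

PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2. We write the proof for $Y_n$. For $M_n$, replace $c$ by $c_0$ throughout.

Use Lemma 4 with $h=Q$. By (7), (8), (c) and $\sum 1/\lambda_l<\infty$,

$$|m(it)-r(it)|\le e^{n(\sigma\tau-c)+o(n)},\qquad t=n^2\tau^2 .$$

Fix $L>0$ with $\sigma L<c$, and let $t_1=n^2L^2$. The continuous logarithm $\Delta(t)=\log(\psi(it)/\varphi(it))$ satisfies $\Delta(0)=0$ and $\Delta'(t)=i(m(it)-r(it))$. Integrating, we find that

$$|\Delta(t)|\le e^{n(\sigma\tau-c)+o(n)}=o(1),\qquad 0\le t\le t_1 .$$

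Hence (3) holds for $\psi$ as well when $\tau\le L$, and

$$|\varphi(it)-\psi(it)|\le e^{-cn+o(n)},\qquad |t|\le t_1 .$$

Both $\log|\varphi(it)|$ and $\log|\psi(it)|$ are concave in $\log t$, being sums of negative multiples of functions $\log(1+t^2/x^2)$. By (3), their chords between $t_1/4$ and $t_1$ have slope below $-2$ when $n$ is large. Consequently,

$$|\varphi(it)|+|\psi(it)|\le(t_1/t)^2e^{-n\sigma L+o(n)},\qquad |t|\ge t_1 .$$

By Fourier inversion, the densities $f$ of $X$ and $g$ of $Y_n$ satisfy $\sup|f-g|\le e^{-n\sigma L+o(n)}$. Since $X$ has a finite exponential moment,

$$d_{TV}(X,Y_n)=\int(f-g)_+\le n^2\sup|f-g|+\mathbb P\{X>n^2\}\le e^{-n\sigma L+o(n)} .$$

Now let $\sigma L$ increase to $c$. □

## The lower bounds

We first show that a small Kolmogorov distance forces $r$ to be close to $m$. No bounds on the shapes or scales are assumed.

LEMMA 5. *Fix $t_0,L>0$ and $\gamma>\sigma L$. Suppose that for each $n$ in an infinite set we have a random variable $Y\in\bigcup_j\mathcal G_j$ with $d_K(X,Y)\le e^{-\gamma n}$. Then, along that set,*

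$$|m(\pm it)-r(\pm it)|\le e^{n(\sigma\tau-\gamma)+o(n)},$$

*uniformly for $t=n^2\tau^2\in[t_0,n^2L^2]$.*

PROOF. By conjugation it suffices to consider $+it$. Integration by parts on $(0,n^2]$ gives

$$|\varphi(it)-\psi(it)|\le(n^2t+4)e^{-\gamma n}+2\,\mathbb P\{X>n^2\}.$$

By (3), for $0\le t\le n^2L^2+1$,

$$\left|\frac{\psi(it)}{\varphi(it)}-1\right|\le e^{n(\sigma\tau-\gamma)+o(n)} .$$

The right side tends to zero uniformly. So the continuous logarithm $\Delta(t)$ of this ratio, which vanishes at zero, satisfies the same bound.

Fix an integer $p\ge2$. For $t\ge t_0$, the inequality $x/(1+x)\le\log(1+x)$ gives

$$\left|\frac{d^p}{dt^p}\log\psi(it)\right|\le(p-1)!\sum_j\frac{a_j|b_j|^p}{(1+b_j^2t^2)^{p/2}}\le\frac{(p-1)!}{t_0^p}\sum_j\frac{a_jb_j^2t_0^2}{1+b_j^2t_0^2}\le\frac{2(p-1)!}{t_0^p}\log\frac1{|\psi(it_0)|}.$$

This is bounded for large $n$, since $\psi(it_0)\to\varphi(it_0)\ne0$. The same estimate holds for $\varphi$. Thus $\Delta^{(p)}=O(1)$ on $[t_0,\infty)$.

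The Landau-Kolmogorov inequality on an interval of length one states that

$$\sup|\Delta'|\le C_p\left(\sup|\Delta|+(\sup|\Delta|)^{1-1/p}\,(\sup|\Delta^{(p)}|)^{1/p}\right).$$

Apply it on $[t,t+1]$, where $n\tau=\sqrt t$ varies by at most one. We get

$$|m(it)-r(it)|=|\Delta'(t)|\le e^{n(\sigma\tau-\gamma)+\gamma n/p+o(n)} .$$

As $p$ is arbitrary, the lemma follows. □

PROOF OF THE LOWER BOUND IN THEOREM 1. If the bound fails, there is a $\gamma>c$ such that, for infinitely many $n$, some $Y\in\mathcal G_{n-1}$ has $d_K(X,Y)\le e^{-\gamma n}$. Take $\omega$ and $Q$ from the optimal case, and let

$$q(s)=\prod_{j=1}^{n-1}(1+b_js).$$

Then $q^2r$ is a polynomial of degree at most $2n-2$, while $\omega$ has degree $2n$. The residues of a rational function that is $O(s^{-2})$ at infinity add up to zero. Hence

$$\sum_{s:\,\omega(s)=0}\frac{q(s)^2r(s)}{\omega'(s)}=0,\qquad \sum_{s:\,\omega(s)=0}\frac{q(s)^2}{\omega'(s)(s+\lambda_l)}=-\frac{q(-\lambda_l)^2}{\omega(\lambda_l)} .$$

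Multiply the second identity by $\alpha$, sum over $l$, and subtract it from the first. This gives

$$\alpha\|q\|^2=\sum_{s:\,\omega(s)=0}\left(\frac{q(s)}{Q(s)}\right)^2\cdot\frac{Q(s)^2}{\omega'(s)}\cdot\bigl(r(s)-m(s)\bigr). \tag{13}$$

By (b) and (d), $\sigma R\le c<\gamma$. So Lemma 5 applies with $L=R$ at all zeros $s=\pm in^2\tau_j^2$ of $\omega$. By (9), (10) and Lemma 5, the moduli of the three factors in (13) are at most

$$e^{o(n)}\|q\|^2,\qquad e^{n(c-\sigma\tau_j)+o(n)},\qquad e^{n(\sigma\tau_j-\gamma)+o(n)} .$$

There are $2n$ terms. Dividing by $\|q\|^2$, we obtain $\alpha\le e^{-(\gamma-c)n+o(n)}$, which is false for large $n$. □

PROOF OF THE LOWER BOUND IN THEOREM 2. Take $\omega(s)=s^{2n}$, $Q$ and $\|\cdot\|$ from the moment case. Let $r$ belong to $M_{n-1}$, let $q$ be its denominator, which has degree $n-1$, and put $s=in^2\tau_*^2$. Lemma 4, with $n-1$ in place of $n$, gives

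$$|m(s)-r(s)|\ge\frac{\alpha|s|^{2n-2}}{\sqrt2\,|q(s)|^2}\sum_{l=1}^\infty\frac{q(-\lambda_l)^2}{\lambda_l^{2n}}\cdot\frac{\lambda_l^2}{|s+\lambda_l|}.$$

The last factor is at least $\lambda_1^2/(|s|+\lambda_1)$. By (9), the equality in (7), and Lemma 2,

$$|m(s)-r(s)|\ge e^{-o(n)}\left|\frac{\omega(s)}{Q(s)^2}\right|=e^{n(\sigma\tau_*-c_0)-o(n)} .$$

Since $u_0\le0$, we have $\sigma\tau_*\le c_0$. Lemma 5 with $L=\tau_*$ now shows that, for each $\gamma>c_0$, the inequality $d_K(X,M_{n-1})\le e^{-\gamma n}$ holds for only finitely many $n$. The inequality $c_0<c$ was proved in Lemma 2. □

## Special values and limitations

REMARK: THE THETA LAW. The involution $x^2\mapsto(1-x^2)/(1+x^2)$ reverses $[0,1]$ and preserves $|dx|/\sqrt{1-x^4}$. Its fixed point $x^2=\sqrt2-1$ therefore bisects the arc in (2), so $k=\sqrt2-1$ when $\alpha=2$. For this modulus, $k'=2\sqrt k/(1+k)$. Landen's transformation gives $\mathbf K(k')=(1+k)\mathbf K(k)=\sqrt2\,\mathbf K(k)$, and thus $c(2)=\pi\sqrt2$.

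REMARK: SMALL SHAPES. As $\alpha\downarrow0$, (2) shows that $k$ is of order $\alpha^2$. Since $\mathbf K(k)\to\pi/2$ and $\mathbf K(k')\sim\log(1/k)$,

$$c(\alpha)\sim\frac{\pi^2}{2\log(1/\alpha)},\qquad c_0(\alpha)\sim2\sqrt{2\alpha}.$$

At high accuracy, moment matching needs asymptotically $c(\alpha)/c_0(\alpha)$ times as many summands as $Y_n$. This ratio is unbounded as $\alpha\downarrow0$.

REMARK: SCOPE. The $o(n)$ terms depend on $X$, and we claim no uniformity in $\alpha$. The sums $Y_n$ attain the best exponent, but need not minimize the error for a given $n$. The spacing condition in (1) cannot be dropped in favor of $\lambda_l\sim\pi^2l^2$ with ties allowed, since equal pairs of rates would turn the shape $\alpha$ into $2\alpha$. Finally, the third family in Devroye (2009), built on the hyperbolic tangent, is not of the form (1) and is not covered.
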